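# The Reward Landscape of Random POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-scale reward landscape of memoryless policies in random partially observable Markov decision processes (POMDPs) with sparse transitions and Gaussian rewards. As the number of states per observation grows, the rescaled reward is uniformly close to a Gaussian field with covariance $q/(1-\kappa q)$. Here $q$ is the probability that two policies act alike, and $H=1/(1-\kappa)$ is an effective horizon. For state aggregation with $N$ observations, this field is a mean-field spin glass. With two actions, the optimal reward is given by the Parisi formula. For large $H$ it is of order $\sqrt H$, and the number of local maximizers has almost the same exponential rate as the number of deterministic policies. When the number of states is large enough, we also determine what policy search can achieve. Polynomially many exact evaluations of the reward and its derivatives attain order $\log^{3/2}H$ and no more, and a fixed fraction of the optimum takes $N^{\Theta(H)}$ evaluations. In contrast, large dense random POMDPs with fixed numbers of actions and observations have a single local maximizer with high probability.

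## 1 Introduction

In a Markov decision process (MDP), the long-term reward is a non-convex function of the policy, but local search still finds a global maximizer under mild conditions (Bhandari & Russo, 2019). The situation changes when the agent acts on an observation that does not determine the state. Optimizing a memoryless policy in a POMDP is NP-hard (Vlassis et al., 2012), and its approximate solution was posed as an open problem by Azizzadenesheli et al. (2016).

Worst-case results do not say whether an ordinary instance is difficult. Anderson & Montúfar (2026) described the set of value functions of a POMDP by polynomial inequalities and argued that its curved boundary produces isolated local maximizers. They then ran policy gradient on random instances to estimate how many maximizers occur and how far their values spread.

Their experiments raise three questions about a typical POMDP. How good is the best memoryless policy? How many local maximizers are there? How much of the optimum can policy search reach? This work answers these questions asymptotically for a standard type of random model.

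### 1.1 Contributions

Let $S$, $A$ and $N$ be the numbers of states, actions and observations. We measure rewards in units of $\sqrt{N/S}$.

- For every observation kernel, we approximate the reward uniformly by a Gaussian field with an explicit covariance. The only condition is $S/N\to\infty$, at any rate (Theorem 3.1).

- For state aggregation, we express the optimal reward by the Parisi formula when $A=2$ (Theorem 4.2). For every $A$ and large $H$, the optimum is close to $\sqrt{2H\log A}$ and there are at least $A^{(1-\eta)N}$ local maximizers, with $\eta\to0$ as $H\to\infty$ (Theorem 4.3).

- When $S$ is a sufficiently large power of $N$, no method that makes $N^p$ exact queries exceeds order $\sqrt p\,\log^{3/2}(eH/p)$ (Theorem 5.1). A method with at most $N$ evaluations attains order $\log^{3/2}H$ (Theorem 5.3). A fixed fraction of the optimum takes $N^{\Theta(H)}$ queries (Corollary 5.4).

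- For the dense ensemble of Anderson & Montúfar (2026), the probability of a second local maximizer tends to zero as $S$ grows (Proposition 6.2).

### 1.2 Related Works

Müller & Montúfar (2022) obtained algebraic upper bounds on the number of critical points of the reward. McCracken et al. (2020) computed the landscape of a special solvable family of POMDPs. Russo (2020) bounded the loss of policy gradient when the aggregated states have similar values, which is not the case in our model. Spin-glass ideas have been applied to quantum control (Day et al., 2019) and to reinforcement learning on multiplication tasks (Rubin & Ringel, 2026). We know of no earlier limit theorem for the landscape of random POMDPs.

Dembo et al. (2017) showed that the Parisi formula governs extremal cuts in random graphs of large degree. Their objective is a sum of independent terms. The reward of a POMDP depends on the random graph through a resolvent, and a policy can steer much of the flow into a few states. We handle this by capping the state frequencies, in the spirit of the removal of high-degree vertices by Feige & Ofek (2005).

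Our count of maximizers adapts the overlap-gap arguments of Rahman & Virág (2017) and Gamarnik et al. (2023). Barriers for spin glasses are known for low-degree and Lipschitz algorithms (Gamarnik et al., 2020; Huang & Sellke, 2021). Our bound restricts only the number of queries. Its closest precedent is the threshold of Addario-Berry & Maillard (2018) for the continuous random energy model, from which we take the idea of bounding the gain one scale at a time. Their model has a built-in tree, which we replace by a counting bound for subspaces. Our matching algorithm accumulates nearly orthogonal increments, as do El Alaoui et al. (2021).

## 2 Preliminaries

### 2.1 Markov Decision Processes

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of sizes $S$, $A\ge2$ and $N$. It has a transition kernel $\alpha$, an observation kernel $\beta$, rewards $r\in\mathbb R^{\mathcal S\times\mathcal A}$ and a discount factor $\gamma\in(0,1)$. A policy $\pi\in\Delta^{\mathcal O}_{\mathcal A}$ induces

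$$\tau(a|s)=\sum_o\beta(o|s)\pi(a|o),\qquad P^\pi(s,s')=\sum_a\tau(a|s)\alpha(s'|s,a),$$

and the value function $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$, where $r^\pi(s)=\sum_a\tau(a|s)r(s,a)$. We write $\sigma$ for deterministic policies.

The long-term reward from a uniform initial state is $J(\pi)=\frac{1-\gamma}{S}\sum_sV^\pi(s)$. We put

$$D=S/N,\qquad G(\pi)=\sqrt D\,J(\pi).$$

Let the row vector $f^\pi$ solve $f=(1-\gamma)\mathbf 1+\gamma fP^\pi$, so that $\mu^\pi=f^\pi/S$ is the discounted state distribution. Then

$$G(\pi)=\frac{\langle r,\Phi(\pi)\rangle}{\sqrt N},\qquad \Phi(\pi)_{s,a}=\frac{f^\pi(s)\,\tau(a|s)}{\sqrt S}.$$

The *overlap* of two policies is

$$q(\pi,\pi')=\frac1S\sum_sq_s,\qquad q_s=\sum_a\tau(a|s)\tau'(a|s).$$

We use the distances

$$\|\pi-\pi'\|_*=\max_o\|\pi(\cdot|o)-\pi'(\cdot|o)\|_1,\qquad d(\pi,\pi')=\frac1{2N}\sum_o\|\pi(\cdot|o)-\pi'(\cdot|o)\|_1.$$

Unmarked vector norms are Euclidean.

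### 2.2 Random POMDPs

Fix a probability vector $w=(w_1,\dots,w_b)$. Draw independent uniform states $Y(s,a,i)$ and independent standard Gaussian rewards $r(s,a)$, and set

$$\alpha(s'|s,a)=\sum_iw_i\,\mathbf 1\{Y(s,a,i)=s'\}.$$

This is a version of the Garnet model, which goes back to Archibald et al. (1995). Define

$$\kappa=\gamma^2\|w\|^2,\qquad H=\frac1{1-\kappa},\qquad \xi(q)=\frac q{1-\kappa q}.$$

Deterministic transitions give $H=1/(1-\gamma^2)$, and branching reduces $H$. For $x\in(0,1]$ and $l\ge1$,

$$\xi(1)=H,\qquad \xi(1-x)\le\frac1x,\qquad \frac{\xi^{(l)}(q)}{l!}=\frac{\kappa^{l-1}}{(1-\kappa q)^{l+1}}.\tag{1}$$

In all limits, $A,\gamma,w$ and any other parameters of a statement are fixed. Constants $C,c>0$ may depend on them unless called absolute. We write "whp" for "with probability tending to one". For $x\le1$, the policy polytope has an $x$-net in $\|\cdot\|_*$ of size at most $(C/x)^{NA}$.

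### 2.3 Spin Glasses and Gaussian Comparison

We use Gaussian concentration and the inequalities of McDiarmid and Dudley (see Boucheron et al., 2013), together with two further results.

**Theorem 2.1** (Sudakov–Fernique; Chatterjee, 2005, Theorem 1.2). *Let $X,X'$ be centered Gaussian vectors in $\mathbb R^n$, and let $\Delta_{ij}=\mathbb E(X_i-X_j)^2-\mathbb E(X'_i-X'_j)^2$. Then*
$$|\mathbb E\max X_i-\mathbb E\max X_i'|\le\sqrt{\max|\Delta_{ij}|\,\log n}.$$
*If all $\Delta_{ij}\ge0$, then $\mathbb E\max X_i\ge\mathbb E\max X'_i$.*

**Theorem 2.2** (Panchenko, 2014, Theorem 1). *Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $\mathcal H$ be the centered Gaussian field on $\{\pm1\}^N$ with covariance $N\zeta(\sigma\cdot\sigma'/N)$. Then $\frac1N\mathbb E\log\sum_\sigma e^{\mathcal H(\sigma)}$ converges to the value $\mathcal P(\zeta)$ of Parisi's variational problem.*

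Since $t^{-1}\log\sum e^{t\mathcal H}$ is within $t^{-1}N\log2$ of $\max\mathcal H$, it follows that

$$\frac1N\mathbb E\max\mathcal H\to\mathcal E(\zeta):=\lim_{t\to\infty}\mathcal P(t^2\zeta)/t.$$

For a power series $\zeta$ with nonnegative summable coefficients, we define $\mathcal E(\zeta)$ as the limit over its truncations. This limit exists by Theorem 2.1.

## 3 The Long-Term Reward as a Gaussian Field

**Theorem 3.1** (Covariance law). *Let $\beta$ be any non-random observation kernel, let $D\to\infty$, and put $\varepsilon=D^{-1/2}\log^3D$. There is a map $\Psi:\Delta^{\mathcal O}_{\mathcal A}\to\mathbb R^{\mathcal S\times\mathcal A}$, determined by $\alpha$ and $\beta$, with the following property. Write $\widetilde G(\pi)=\langle r,\Psi(\pi)\rangle/\sqrt N$. Then whp, for all policies $\pi,\pi'$:*

*(i) $|G(\pi)-\widetilde G(\pi)|\le\varepsilon$;*

*(ii) $|\langle\Psi(\pi),\Psi(\pi')\rangle-\xi(q(\pi,\pi'))|\le\varepsilon$;*

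*(iii) $\|\Psi(\pi)-\Psi(\pi')\|^2\le C\log D\,\|\pi-\pi'\|_*$ and $\|\Psi(\pi)-\Phi(\pi)\|\le\sqrt N\varepsilon$.*

*Proof.* See Appendix A. ∎

Given $\alpha$, the field $\widetilde G$ is thus Gaussian with covariance close to $\xi(q)/N$. The expansion $\xi(q)=\sum_j\kappa^jq^{j+1}$ has a direct meaning. Two trajectories that have met survive another discounted step together with probability $\kappa q$, and they collect the same reward with probability $q$.

Properties (ii) and (iii) do not involve the rewards. In later proofs we condition on a kernel $\alpha$ that satisfies them.

## 4 Optimal Reward and Local Maximizers

In Sections 4 and 5 we consider *state aggregation*: each state emits one observation, and each observation is emitted by $D$ states. We let $N,D\to\infty$. For deterministic policies we then have $q=1-d$. Put

$$M=\sqrt{2H\log A}.$$

Write $\sigma\sim\pi$ when the actions $\sigma(o)$ are drawn independently from $\pi(\cdot|o)$.

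**Proposition 4.1** (Rounding). *We have $\sup|\widetilde G|=O_P(1)$ and*
$$\sup_\pi\big|G(\pi)-\mathbb E_{\sigma\sim\pi}\widetilde G(\sigma)\big|=o_P(1).$$
*In particular, $\max_\pi G=\max_\sigma\widetilde G+o_P(1)\le M+o_P(1)$.*

*Proof.* See Appendix B. ∎

**Theorem 4.2** (Parisi formula for POMDPs). *If $A=2$, then in probability*
$$\sqrt{S/N}\,\max_\pi J(\pi)\to\mathcal E(\zeta),\qquad \zeta(R)=\sum_{l\ge1}\frac{2\kappa^{l-1}}{(2-\kappa)^{l+1}}R^l.$$

*Proof.* Label the actions by $\pm1$. Then $q(\sigma,\sigma')=(1+R)/2$ with $R=\sigma\cdot\sigma'/N$, and (1) gives $\xi(q)=\xi(1/2)+\zeta(R)$. The constant term does not affect increments. Let $\mathcal H_m$ be the field of the truncation $\zeta_m$. By Theorems 2.1 and 3.1(ii),
$$\Big|\mathbb E\max_\sigma\widetilde G-\frac1N\mathbb E\max_\sigma\mathcal H_m\Big|\le2\sqrt{\varepsilon+\zeta(1)-\zeta_m(1)}.$$
Let $N,D\to\infty$ and then $m\to\infty$. Each $\widetilde G(\sigma)$ has variance $O(1/N)$, so the maximum concentrates. Proposition 4.1 completes the proof. ∎

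**Theorem 4.3** (Exponentially many maximizers). *Fix $A$ and $\lambda,\eta>0$ with $\lambda^2+\eta<1$. There is $H_0$ such that the following holds whp whenever $H\ge H_0$. The set $\{\pi:G(\pi)\ge\lambda M\}$ has at least $A^{(1-\lambda^2-\eta)N}$ connected components, and every component has $d$-diameter at most $\eta$.*

*Proof.* See Appendix B. ∎

This set is compact and semi-algebraic, so each of its finitely many components contains a local maximizer of $J$. Small $\lambda$ gives the count stated in the introduction. Taking $\lambda$ near one shows that $\max G/M$ is close to one for large $H$.

**Remark 4.4.** No relation between $N$ and $D$ is assumed. The results therefore also apply to a large fixed $D$ and all large $N$, with errors and failure probabilities that vanish as $D$ grows. In that regime the differences in $J$ do not shrink with the size of the system.

## 5 The Limits of Policy Search

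A *$Q$-query algorithm* knows $\alpha,\beta,\gamma$ and may use randomness and unlimited computation. It adaptively chooses $Q$ vectors $v$, receives each $\langle r,v\rangle$ exactly, and returns a policy $\hat\pi$.

Each of the following costs one query: a value $J(\pi)$, an entry $V^\pi(s)$, a partial derivative of $J$ of any order, and a reward seen along a simulated trajectory. The model therefore includes policy gradient, natural gradient, Newton and evolutionary methods, with arbitrary parametrizations, step sizes and restarts.

**Theorem 5.1** (Limit for polynomial budgets). *There is an absolute constant $C_0$ with the following property. Let $1\le p\le H$ be an integer and let $D\ge N^{p+1}$. Then every $N^p$-query algorithm satisfies whp*
$$G(\hat\pi)\le C_0\sqrt{p\log A}\;\log^{3/2}(eH/p).$$

The key is that few policies can be well predicted from the same $N^p$ measurements. Let $\Pi_U$ denote the orthogonal projection onto $U$.

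**Proposition 5.2** (Counting bound). *Fix an integer $p\ge1$ and $\delta\in(0,1]$. Suppose that $D\ge N^{p+1}$ and that Theorem 3.1(ii) holds. For large $N$, every subspace $U$ of dimension at most $N^p$ satisfies*
$$\#\{\sigma:\|\Pi_U\Psi(\sigma)\|^2>5p/\delta\}\le(eA^2/\delta)^{\delta N}.$$

The dependence on $H$ in Theorem 5.1 is optimal, both for fixed $p$ and for $p$ proportional to $H$.

**Theorem 5.3** (Matching algorithms).

*(a) Let $H\ge16$ and $D\ge N^6$. An explicit algorithm that knows only $S,N,A,\kappa$ and evaluates $J$ at most $N$ times achieves $G(\hat\pi)\ge c_0\log^{3/2}H$ whp. Here $c_0>0$ is absolute.*

*(b) Let $p\ge1$ be an integer and $D\ge N^{p+2}$. An algorithm that knows $\alpha$ and evaluates $J$ at $N^p$ policies achieves*
$$G(\hat\pi)\ge\max G-\kappa^{(p-1)/2}M-o_P(1).$$

These three statements are proved in Appendix C.

**Corollary 5.4.** *Fix $A$ and $\lambda\in(0,1)$, and let $D$ grow faster than every power of $N$. For large $H$, the least integer $p$ for which $N^p$ queries achieve $J(\hat\pi)\ge\lambda\max J$ whp lies between $c_\lambda H$ and $C_\lambda H$.*

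*Proof.* Theorem 4.3 gives $\max G\ge M/2$ whp. By Theorem 5.1, the fraction attained is at most $\sqrt2\,C_0\sqrt{p/H}\log^{3/2}(eH/p)$, which is less than $\lambda$ for small $p/H$. By Theorem 5.3(b), the fraction $1-2e^{-(p-1)/(2H)}-o_P(1)$ is attainable. ∎

## 6 Implications and Examples

**The shape of the value function set.** Let $\mathcal V$ be the set of all value functions $V^\pi$. In an MDP, every nonempty section $\mathcal V\cap\{\sum_sx_s\ge t\}$ is connected, because it is a continuous image of a convex set of state-action frequencies. Typical POMDPs behave very differently.

**Corollary 6.1.** *In the setting of Theorem 4.3, whp some section $\mathcal V\cap\{\sum_sx_s\ge t\}$ has at least $A^{(1-\lambda^2-\eta)N}$ connected components.*

*Proof.* For a fixed value function, the Bellman equation is linear in the policy (Anderson & Montúfar, 2026, Theorem 4.4). Hence the fibers of $\pi\mapsto V^\pi$ are convex. Distinct components of $\{G\ge\lambda M\}$ therefore have disjoint images, and these images are compact and connected. ∎

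**Dense transitions give a simple landscape.** The covariance $\xi$ becomes linear as $\kappa\to0$. This suggests that dense random transitions leave only one maximizer, which we confirm directly.

**Proposition 6.2.** *Fix $A,N,\gamma$. Draw the rows of $\alpha$ and $\beta$ and an initial distribution $\rho$ independently and uniformly from their simplices. Draw independent rewards uniformly from $[0,10]$. As $S\to\infty$, whp the function $\pi\mapsto\rho^\top V^\pi$ has exactly one local maximizer, and it is deterministic.*

*Proof.* See Appendix D. ∎

This is the ensemble of Anderson & Montúfar (2026). They cluster the end values of finite gradient runs for $8\le S\le24$ and report that multiple optima become more frequent with $S$. For true local maximizers, such a trend cannot continue. The ruggedness in Theorem 4.3 comes from aliased states combined with slowly branching dynamics.

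## 7 Conclusion

Memoryless policy optimization in a large random POMDP with aggregated states is a spin-glass problem, whose covariance depends on the dynamics through the single number $H$. The optimum grows like $\sqrt H$, while policy search with a polynomial budget reaches order $\log^{3/2}H$. The fraction of the optimum that it attains thus tends to zero with the horizon, even with exact gradients.

The main results assume Gaussian rewards and a uniform initial state, and large $H$ requires nearly deterministic transitions. The query bound concerns algorithms whose budget is smaller than the number of states. Some such condition is necessary, since $SA$ queries reveal all rewards. Whether an efficient algorithm that reads the entire model can do better remains open, as does the extension to policies with memory.

## References

- Addario-Berry, L. and Maillard, P. The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129, 2018.
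- Anderson, R. A. and Montúfar, G. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048, 2026.
- Archibald, T., McKinnon, K., and Thomas, L. On the generation of Markov decision processes. *J. Oper. Res. Soc.* 46, 1995.
- Azizzadenesheli, K., Lazaric, A., and Anandkumar, A. Open problem: Approximate planning of POMDPs in the class of memoryless policies. *COLT*, 2016.
- Bhandari, J. and Russo, D. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Chatterjee, S. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.
- Day, A., Bukov, M., Weinberg, P., Mehta, P., and Sels, D. Glassy phase of optimal quantum control. *Phys. Rev. Lett.* 122, 2019.
- Dembo, A., Montanari, A., and Sen, S. Extremal cuts of sparse random graphs. *Ann. Probab.* 45, 2017.
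- DeVore, R., Petrova, G., and Wojtaszczyk, P. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
- El Alaoui, A., Montanari, A., and Sellke, M. Optimization of mean-field spin glasses. *Ann. Probab.* 49, 2021.
- Feige, U. and Ofek, E. Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms* 27, 2005.
- Gamarnik, D., Jagannath, A., and Kızıldağ, E. Shattering in the Ising pure $p$-spin model. Preprint, 2023.
- Gamarnik, D., Jagannath, A., and Wein, A. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. arXiv:2004.12063, 2020.
- Haussler, D. and Long, P. A generalization of Sauer's lemma. *J. Combin. Theory A* 71, 1995.
- Huang, B. and Sellke, M. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.
- McCracken, G. et al. A study of policy gradient on a class of exactly solvable models. arXiv:2011.01859, 2020.
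- Müller, J. and Montúfar, G. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*, 2022.
- Panchenko, D. The Parisi formula for mixed $p$-spin models. *Ann. Probab.* 42, 2014.
- Rahman, M. and Virág, B. Local algorithms for independent sets are half-optimal. *Ann. Probab.* 45, 2017.
- Rubin, N. and Ringel, Z. RLVR landscapes for iterated multiplications can be benign: Insights from spin-glass theory. arXiv:2609.28625, 2026.
- Russo, D. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684, 2020.
- Vlassis, N., Littman, M., and Barber, D. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Trans. Comput. Theory* 4, 2012.

## Appendix A: Proofs for Section 3

**Proposition A.1.** *For all policies $\pi,\pi'$, sets $B\subseteq\mathcal S$ and integers $k\ge1$,*
$$\mathbb E\,\mu^\pi(B)^k\le\Big(\frac{C(|B|+k)}S\Big)^k,\tag{2}$$
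$$\big|\mathbb E\langle\Phi(\pi),\Phi(\pi')\rangle-\xi(q(\pi,\pi'))\big|\le C/S,\tag{3}$$
*where $C$ depends only on $\gamma$.*

*Proof.* A *walker* starts at a uniform state and makes $T$ steps, where $\mathbb P(T=t)=(1-\gamma)\gamma^t$. At state $s$ it draws $a\sim\tau(\cdot|s)$ and $i\sim w$, and moves to $Y(s,a,i)$. It also draws an action at its last state. Given $Y$, its last state-action pair has law $\mu^\pi(s)\tau(a|s)$.

We run conditionally independent walkers in succession and reveal $Y$ as needed. Walker $l$ receives a list $U_{l,0},\dots,U_{l,T_l}$ of independent uniform states and starts at $U_{l,0}$. If step $t$ needs an unrevealed entry of $Y$, that entry is set to $U_{l,t}$. By induction on the steps, a walker whose list avoids all previously visited states never leaves its own list. Write $n_l=T_l+1$ and $n=\sum_ln_l$.

*Proof of (2).* The left side is the probability that $k$ walkers all end in $B$. For this, each list must meet $B$ or a previously visited state. Given the lengths, the probability is at most $\prod_l\big(n_l(|B|+n)/S\big)$. Choose $\theta\in(0,1]$ with $\gamma e^\theta<1$. Then
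$$(|B|+n)^k\le(|B|+k)^k(1+n/k)^k\le(|B|+k)^k\theta^{-k}e^{\theta n}.$$
This gives (2) with $C=\theta^{-1}\mathbb E[n_1e^{\theta n_1}]$.

*Proof of (3).* The expectation is $S$ times the probability that two walkers, using $\pi$ and $\pi'$, end in the same state-action pair. Condition on their lengths $t,t'$. The walkers cannot meet unless their lists intersect. The probability that two or more pairs of list entries coincide is at most $n^4/S^2$.

Suppose that the only coincidence is $U_{1,i}=U_{2,i'}$. The first walker follows its list. The second joins it at time $i'$ and follows it for as long as it repeats the same actions and branches. Once it uses an unrevealed entry, it returns to its own list permanently.

The last pairs therefore agree exactly when $t-i=t'-i'=:j$ and the second walker repeats $j$ moves and the final action. Given the lists, this has probability $\|w\|^{2j}\prod_{l=i}^tq_{U_{1,l}}$.

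Given only that $U_{1,i}=U_{2,i'}$, the first list is still independent and uniform, and a further coincidence has probability at most $n^2/S$. So $S$ times the conditional probability of agreement is
$$\sum_{j=0}^{\min(t,t')}\|w\|^{2j}q^{j+1}+O(n^4/S).$$
Average over the lengths, using $\mathbb P(\min(T_1,T_2)\ge j)=\gamma^{2j}$. ∎

### Proof of Theorem 3.1

**Step 1: Capped frequencies.** For $L\in[1,\infty]$, the map
$$\mathcal Th=\min\{L,\ (1-\gamma)\mathbf 1+\gamma hP^\pi\},$$
with the minimum taken entrywise, is a monotone $\gamma$-contraction in $\ell_1$. Its fixed point $\tilde f^\pi$ satisfies $0\le\tilde f^\pi\le f^\pi$, and it equals $f^\pi$ when $L=\infty$.

Every $h$ is within $\|\mathcal Th-h\|_1/(1-\gamma)$ of the fixed point. Hence
$$\|f^\pi-\tilde f^\pi\|_1\le C\|(f^\pi-L)_+\|_1,\qquad\|\tilde f^\pi-\tilde f^{\pi'}\|_1\le CS\|\pi-\pi'\|_*.\tag{4}$$
For the same reason, changing the transitions out of one state changes $\tilde f^\pi$ by at most $CL$ in $\ell_1$. Define
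$$\Psi(\pi)_{s,a}=\tilde f^\pi(s)\,\tau(a|s)/\sqrt S.$$

**Step 2: Little mass is removed.** Let $\mathcal N$ be a $1/D$-net of policies, so that $\log|\mathcal N|\le CN\log D$. There are at most $(eD)^N$ sets $B$ of size $N$. By (2),
$$\mathbb P\big(\mu^\pi(B)>eC(N+k)/S\big)\le e^{-k}.$$
Take $k$ to be a large multiple of $N\log D$. Apply a union bound, and extend from $\mathcal N$ to all policies by (4) with $L=\infty$. With probability at least $1-1/D$,
$$\sum_{s\in B}f^\pi(s)\le C_1N\log D\qquad\text{for all }\pi\text{ and all }|B|\le N.$$
Set $L=C_1\log D$. On this event fewer than $N$ states have $f^\pi(s)>L$, so (4) gives
$$\sup_\pi\|f^\pi-\tilde f^\pi\|_1\le CN\log D.\tag{5}$$

This proves the second bound in (iii). The first follows from
$$\|\Psi(\pi)\|_\infty\le L/\sqrt S,\qquad\|\Psi(\pi)-\Psi(\pi')\|_1\le C\sqrt S\,\|\pi-\pi'\|_*.\tag{6}$$

**Step 3: The covariance.** Fix $\pi,\pi'$ and abbreviate their frequencies by $f,f'$. Then
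$$0\le\langle\Phi(\pi),\Phi(\pi')\rangle-\langle\Psi(\pi),\Psi(\pi')\rangle\le\frac1S\sum_s\big[(f-\tilde f)f'+f(f'-\tilde f')\big](s).$$
By Cauchy–Schwarz, the first term has expectation at most
$$\Big(\frac1S\mathbb E\|f-\tilde f\|_1\Big)^{1/2}\Big(\frac1S\sum_s\mathbb E\,f(s)f'(s)^2\Big)^{1/2}\le C\sqrt{\frac{\log D}D}.$$
Here we used Step 2 and the bound $\mathbb Ef(s)^3\le C$ from (2). The second term is symmetric. By (3), the mean of $\langle\Psi(\pi),\Psi(\pi')\rangle$ is therefore $\xi(q)+o(\varepsilon)$.

Resampling the transitions out of one state changes this inner product by at most $CL^2/S$. By McDiarmid's inequality, a deviation of $\varepsilon/2$ from the mean has probability at most
$$2\exp(-c\,\varepsilon^2S/L^4)\le2\exp(-cN\log^2D).$$
This permits a union bound over $\mathcal N^2$. By (6), passing to arbitrary policies costs $CL/D=o(\varepsilon)$. This proves (ii).

**Step 4: The reward.** Put $R_s=\max_a|r(s,a)|$ and $y=\log D$. By (5),
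$$|G(\pi)-\widetilde G(\pi)|\le\frac{\sqrt D}S\sum_s(f^\pi-\tilde f^\pi)(s)R_s\le\frac{C\log^2D}{\sqrt D}+\sqrt D\sum_s\mu^\pi(s)(R_s-y)_+.$$

Let $\mu_t^\pi$ be the state distribution at time $t$. It is at most $A^t$ times that of the uniform policy. Put $y_t=\max\{y,2\sqrt{t\log A}\}$. Since $\mathbb E(R_s-y_t)_+\le Ae^{-y_t^2/2}$ and $A^t\le e^{y_t^2/4}$,
$$\mathbb E\sup_\pi\sum_s\mu^\pi_t(s)(R_s-y)_+\le(y_t-y)+Ae^{-y^2/4}.$$
The first term vanishes for $t\le y^2/(4\log A)$. Summing with weights $(1-\gamma)\gamma^t$ gives at most $Ce^{-cy^2}=o(1/D)$. Markov's inequality proves (i). ∎

## Appendix B: Proofs for Section 4

### Proof of Proposition 4.1

Theorem 3.1(ii) gives
$$\|\Psi(\pi)-\Psi(\pi')\|^2\le Cd(\pi,\pi')+4\varepsilon.\tag{7}$$
For $x\le1$, the image of $\Psi$ is covered by $(C/x)^{3NA}$ balls of radius $x$. For $x\ge3\sqrt\varepsilon$ this follows from (7). For smaller $x$ it follows from Theorem 3.1(iii), because then $\log D\le1/x$.

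Dudley's inequality now gives $\mathbb E\sup|\widetilde G|\le C$. Together with (7), it also shows that
$$\omega(\delta)=\sup_{d(\pi,\pi')\le\delta}|\widetilde G(\pi)-\widetilde G(\pi')|$$
is $o_P(1)$ whenever $\delta\to0$.

Let $\bar\Psi(\pi)=\mathbb E_{\sigma\sim\pi}\Psi(\sigma)$ and $\bar G=\langle r,\bar\Psi\rangle/\sqrt N$. For independent $\sigma,\sigma'\sim\pi$, both $q(\sigma,\sigma')$ and $q(\sigma,\pi)$ have mean $q(\pi,\pi)$ and variance at most $1/N$. Expanding the square and using (ii),
$$\|\Psi(\pi)-\bar\Psi(\pi)\|^2\le C\delta,\qquad\delta:=N^{-1/2}+\varepsilon.$$
So the maximum of $|\widetilde G-\bar G|$ over a $\delta$-net has expectation at most $C\sqrt{\delta\log(C/\delta)}=o(1)$.

Moving $\pi$ to a point $\pi'$ of the net changes $\widetilde G$ by at most $\omega(\delta)$. We can couple $\sigma\sim\pi$ and $\sigma'\sim\pi'$ with $\mathbb E\,d(\sigma,\sigma')\le\delta$. Thus $\bar G$ changes by at most $\omega(\sqrt\delta)+2\sqrt\delta\sup|\widetilde G|$.

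Hence $\sup|\widetilde G-\bar G|=o_P(1)$, and Theorem 3.1(i) gives the claim. The bound by $M$ is a union bound over the $A^N$ deterministic policies. ∎

### Proof of Theorem 4.3

Let $h(\delta)=\delta\log(eA/\delta)$. At most $e^{Nh(\delta)}$ deterministic policies lie within distance $\delta$ of a given one. Independently of $H$, choose an integer $k\ge3/\lambda^2$ and a number $0<\delta\le\min\{\eta,1/4\}$ with
$$h(2\delta)\le\tfrac13\min\{\lambda^2,\eta\}\log A.$$

**Step 1: Components are small.** Call $(\sigma_1,\dots,\sigma_k)$ *admissible* if $d(\sigma_1,\sigma_i)\le2\delta$ for all $i$, and $d(\sigma_i,\sigma_l)\ge\delta/(2k)$ for all $i\ne l$. There are at most $\exp(N(\log A+kh(2\delta)))$ admissible tuples.

For each of them, (1) bounds the variance of $\frac1k\sum_i\widetilde G(\sigma_i)$ by $(H/k+2k/\delta+\varepsilon)/N$. All these averages are therefore at most
$$\sqrt{2(H/k+2k/\delta)(\log A+kh(2\delta))}+o_P(1).\tag{8}$$
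As $H\to\infty$, the square root divided by $M$ has a limit of at most $\lambda\sqrt{2/3}$. For large $H$ the square root is thus strictly less than $\lambda M$.

Suppose that a component has diameter greater than $\delta$. By connectedness it contains $\pi_1,\dots,\pi_k$ with $d(\pi_1,\pi_i)=(i-1)\delta/k$. Their mutual distances are at least $\delta/k$.

Draw $\sigma_i\sim\pi_i$, independently across observations, coupling each $\sigma_i(o)$ optimally with $\sigma_1(o)$. Then $\mathbb E\,d(\sigma_1,\sigma_i)\le\delta$ and $\mathbb E\,d(\sigma_i,\sigma_l)\ge\delta/k$. By Chebyshev's inequality, the tuple is admissible with probability $1-O(1/N)$.

Proposition 4.1 now bounds $\frac1k\sum_iG(\pi_i)$ by (8), uniformly in the $\pi_i$. This contradicts $G(\pi_i)\ge\lambda M$. So whp every component has diameter at most $\delta$.

**Step 2: Components are numerous.** A greedy choice gives at least $A^{(1-\eta/3)N}$ deterministic policies with mutual distances greater than $\delta$. Form as many disjoint groups of size $\lceil A^{(\lambda^2+\eta/3)N}\rceil$ as possible.

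Within a group, the increments of $\widetilde G$ have variance at least $2(H-1/\delta-2\varepsilon)/N$. Comparing with independent Gaussians by Theorem 2.1, the expected maximum over the group is at least
$$\sqrt{2(H-1/\delta)(\lambda^2+\eta/3)\log A}-o(1).$$
For large $H$ this exceeds $\lambda M+2$. By Gaussian concentration, a given group contains a policy with $\widetilde G\ge\lambda M+1$ with probability $1-o(1)$.

By Markov's inequality, whp at least half of the groups do. These policies satisfy $G\ge\lambda M$, and by Step 1 they lie in distinct components. For large $N$ there are at least $A^{(1-\lambda^2-\eta)N}$ of them. ∎

## Appendix C: Proofs for Section 5

### Proof of Proposition 5.2

A set $B\subseteq\mathcal A^{\mathcal O}$ *shatters* $I\subseteq\mathcal O$ if there are actions $a_o^+\ne a_o^-$, for $o\in I$, such that every $z\in\{\pm1\}^I$ has some $\sigma^z\in B$ with $\sigma^z(o)=a_o^{z_o}$ on $I$. By Haussler & Long (1995), if $B$ shatters no set larger than $\delta N$, then
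$$|B|\le\sum_{i\le\delta N}\binom NiA^{2i}\le(eA^2/\delta)^{\delta N}.$$

Suppose, then, that the set in the proposition shatters $I$ with $|I|>\delta N$. Write
$$q(\sigma^z,\sigma^{z'})=q_0(z,z')+y(z,z'),\qquad y(z,z')=\frac{z\cdot z'}{2N}.$$
The kernel $y$ is positive semidefinite. So is $q_0$, which equals $x:=|I|/(2N)$ plus $1/N$ times the number of agreements outside $I$. Moreover, $q_0$ takes values in $[0,1]$.

Every derivative of $\xi$ has nonnegative Taylor coefficients at zero. By the Schur product theorem, the matrix
$$K_0=\sum_{l=0}^p\frac{\xi^{(l)}(q_0)}{l!}\,y^l,$$
formed entrywise, is positive semidefinite. On the diagonal we have $y=x$ and $q_0=1-x$. By (1), each summand there is at most $1/x$. So the diagonal entries of $K_0$ are at most $2(p+1)/\delta\le4p/\delta$.

Let $K$ be the Gram matrix of the $n=2^{|I|}$ vectors $\Psi(\sigma^z)$. Taylor's theorem gives $|K-K_0|\le\varepsilon+H^{p+2}|y|^{p+1}$ entrywise. For uniform $z,z'$ we have $\mathbb E|y|^{2p+2}\le CN^{-p-1}$. Hence
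$$\|K-K_0\|_F\le n\big(\varepsilon+CN^{-(p+1)/2}\big).$$

The sum $\sum_z\|\Pi_U\Psi(\sigma^z)\|^2$ is at most the sum of the $N^p$ largest eigenvalues of $K$. That sum equals $\operatorname{tr}(\Pi K)$ for an orthogonal projection $\Pi$ of rank at most $N^p$. Therefore
$$\frac1n\sum_z\|\Pi_U\Psi(\sigma^z)\|^2\le\frac{\operatorname{tr}K_0+N^{p/2}\|K-K_0\|_F}{n}\le\frac{4p}\delta+o(1).$$
Every term of the average exceeds $5p/\delta$, a contradiction. ∎

### Proof of Theorem 5.1

**Step 1: Reduction to a martingale.** Condition on $\alpha$ and on the randomness of the algorithm. By Gram–Schmidt we may assume that it makes exactly $Q=N^p$ queries $u_1,\dots,u_Q$, and that these are orthonormal.

Let $g_t=\langle r,u_t\rangle$, and let $\mathcal F_t$ be generated by $g_1,\dots,g_t$. Then $u_t$ is $\mathcal F_{t-1}$-measurable. By induction, given $\mathcal F_t$, the vector $r-\sum_{i\le t}g_iu_i$ is standard Gaussian on the orthogonal complement of $u_1,\dots,u_t$.

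So the $g_t$ are independent standard Gaussians, and every bounded $\mathcal F_Q$-measurable vector $x$ satisfies
$$\langle r,x\rangle=\sum_tg_t\langle u_t,x\rangle+O_P(1).\tag{9}$$
Apply this to $\bar\Psi(\hat\pi)$, which is a convex combination of the $\Psi(\sigma)$. Proposition 4.1 gives
$$G(\hat\pi)\le\frac1{\sqrt N}\max_\sigma\sum_tg_ta_t(\sigma)+o_P(1),\qquad a_t(\sigma)=\langle u_t,\Psi(\sigma)\rangle.$$

**Step 2: Decomposition by scale.** The process $W_t(\sigma)=\sum_{i\le t}a_i(\sigma)^2$ is predictable, nondecreasing and at most $H+1$. Let $\ell=\lceil\log_2(H/p)\rceil$, let $v_0=-1$, and let $v_j=5p\,2^j$ for $j\ge1$. Then
$$\sum_tg_ta_t(\sigma)=\sum_{j=0}^\ell X_j(\sigma),\qquad X_j(\sigma)=\sum_tg_ta_t(\sigma)\,\mathbf 1\{v_j<W_t(\sigma)\le v_{j+1}\}.$$

The sum $X_j(\sigma)$ vanishes outside the random set $B_j=\{\sigma:W_Q(\sigma)>v_j\}$. For every outcome, Proposition 5.2 gives
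$$|B_j|\le e^{Nh_j},\qquad h_j=2^{-j}\log(eA^22^j).$$
For $j=0$ this bound is trivial.

**Step 3: The gain at one scale.** Fix $\sigma$ and $j$. The event that $t$ is the first time with $W_t(\sigma)>v_j$ belongs to $\mathcal F_{t-1}$. On this event, $X_j(\sigma)$ involves only $g_t,\dots,g_Q$, with predictable coefficients whose squares sum to at most $v_{j+1}$.

Apply the exponential martingale bound on each of these events and sum over $t$. For $x>0$ this gives
$$\mathbb P(X_j(\sigma)>x)\le\mathbb P(\sigma\in B_j)\,e^{-x^2/(2v_{j+1})}.$$
Now sum over $\sigma$ and use $\mathbb E|B_j|\le e^{Nh_j}$. With probability at least $1-e^{-Nh_j}$,
$$\max_\sigma X_j(\sigma)\le2\sqrt{Nh_jv_{j+1}}=2\sqrt{10pN\log(eA^22^j)}.$$
Summing over $j$, whp
$$G(\hat\pi)\le2(\ell+1)\sqrt{10p\log(eA^22^\ell)}+o(1),$$
which implies the stated bound. ∎

### Proof of Theorem 5.3

In both parts, Theorem 3.1 gives the uniform estimate
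$$\big|\langle\Phi(\pi),\Phi(\pi')\rangle-\xi(q(\pi,\pi'))\big|\le\varepsilon':=C\sqrt N\varepsilon.\tag{10}$$
In part (a) we have $\varepsilon'=o(N^{-2})$. In part (b) we have $\varepsilon'=o(N^{-p/2})$.

**Part (a), Step 1: The algorithm.** There are $m=\lfloor\log_{16}H\rfloor$ rounds. Reserve $\lfloor4^{-j}N\rfloor$ pairs of observations for round $j$, with all pairs disjoint. Put $\delta_j=16^{-j}$, and define $\theta_j$ by $\mathbb P(|Z|>\theta_j)=4^{-j}$ for a standard Gaussian $Z$.

Let $T_j\sigma=(1-\delta_j)\sigma+\delta_j\pi_{\rm unif}$. Its overlap with itself is
$$\bar q_j=1-(1-1/A)(2\delta_j-\delta_j^2)\le1-\delta_j/2.$$
Put $\nu_j=2(1-\delta_j)\sqrt{\xi'(\bar q_j)/N}$.

Start from the policy $\sigma_1$ that always plays action 1. Write $\sigma^o$ for $\sigma$ with its action at $o$ switched to 2. For each pair $t=(o,o')$ of round $j$, evaluate $J$ at $\pi_t^+=T_j\sigma_j^o$ and $\pi_t^-=T_j\sigma_j^{o'}$, and form
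$$z_t=\frac{\sqrt S\,\big(J(\pi_t^+)-J(\pi_t^-)\big)}{\nu_j}=\langle r,x_t\rangle,\qquad x_t=\frac{\Phi(\pi_t^+)-\Phi(\pi_t^-)}{\nu_j}.$$

Let $s_t=\operatorname{sign}(z_t)\mathbf 1\{|z_t|>\theta_j\}$. At the end of the round, obtain $\sigma_{j+1}$ by switching $o$ in the pairs with $s_t=1$ and $o'$ in the pairs with $s_t=-1$. Return $\hat\sigma=\sigma_{m+1}$. This uses at most $2N/3$ evaluations.

**Step 2: The answers are nearly independent.** Write $b_o(\pi)=\pi(2|o)-\pi(1|o)$. For every policy $\pi$,
$$q(\pi_t^+,\pi)-q(\pi_t^-,\pi)=\frac{1-\delta_j}N\big(b_o(\pi)-b_{o'}(\pi)\big).\tag{11}$$
This vanishes for the policies of all earlier pairs, since they treat $o$ and $o'$ alike. For $\pi=\pi_t^+$ it equals $2(1-\delta_j)^2/N$. By (10), uniformly,
$$\|x_t\|^2=1+O(1/N),\qquad\langle x_t,x_{t'}\rangle=o(1/N)\quad(t\ne t').$$

The Gram matrix is therefore $I+o(1)$ in operator norm. It follows that the projection of $x_t$ onto the span of the earlier vectors has squared norm $o(1/N)$. So the Gram–Schmidt vectors satisfy $\|u_t-x_t\|=o(N^{-1/2})$.

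As before, the $g_t=\langle r,u_t\rangle$ are independent standard Gaussians. The projection of $r$ onto the span of the queries has norm $O_P(\sqrt N)$, so $\max_t|z_t-g_t|=o_P(1)$. By the law of large numbers, round $j$ makes $(\delta_j+o_P(1))N$ switches.

**Step 3: Every round contributes.** For a pair $t$ of round $j$, (10), (11) and the mean value theorem give
$$\langle u_t,\Phi(\hat\sigma)\rangle=\frac{s_t}{\sqrt N}\,\frac{\xi'(q_t^*)}{\sqrt{\xi'(\bar q_j)}}+o(N^{-1/2}),$$
where $q_t^*$ lies between $q(\pi_t^+,\hat\sigma)$ and $q(\pi_t^-,\hat\sigma)$.

Since $d(\sigma_j,\hat\sigma)\le\frac{16}{15}\delta_j+o_P(1)$, whp $q_t^*\ge1-3\delta_j$ for all these pairs. As $1/H\le\delta_j$,
$$\frac{\xi'(q_t^*)}{\sqrt{\xi'(\bar q_j)}}=\frac{1-\kappa\bar q_j}{(1-\kappa q_t^*)^2}\ge\frac{\delta_j/2}{(4\delta_j)^2}=\frac1{32\delta_j}.$$
Each switch has $s_tz_t>\theta_j$. By (9) and Step 2,
$$G(\hat\sigma)\ge\frac1{32}\sum_{j=1}^m\theta_j-o_P(1).$$
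Finally, $\theta_j\ge c\sqrt j$ with $c$ absolute. This proves (a).

**Part (b).** We use greedy selection with a determinant bound, as in DeVore et al. (2013). Let $Q=N^p$. For $t=1,\dots,Q$, choose $\sigma_t$ to maximize the squared distance $\Delta_t$ of $\Phi(\sigma_t)$ from the span of the earlier vectors. Let $U$ be the final span and $K$ the Gram matrix.

The $\Delta_t$ are nonincreasing and their product is $\det K$. So every $\Phi(\sigma)$ has squared distance at most $(\det K)^{1/Q}$ from $U$.

Split the series $\xi(q)=\sum_{l\ge1}\kappa^{l-1}q^l$ into the terms $l<p$ and $l\ge p$. By (10), this gives $K=K_1+K_2+E$, where:

- $K_1$ has rank at most $n:=p(NA)^{p-1}=o(Q)$;
- $K_2$ is positive semidefinite with diagonal entries $\kappa^{p-1}H$;
- $\|E\|_F\le Q\varepsilon'$.

Restricting to the kernel of $K_1$ shows that the $Q-n$ smallest eigenvalues of $K$ sum to at most $Q\kappa^{p-1}H+Q^{3/2}\varepsilon'$. The other $n$ sum to at most $Q(H+1)$. The arithmetic-geometric mean inequality, applied to each group, gives
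$$(\det K)^{1/Q}\le\kappa^{p-1}H+o(1).$$

The values $J(\sigma_t)$ determine $\Pi_Ur$. Return a maximizer $\hat\sigma$ of $\langle\Pi_Ur,\Phi(\sigma)\rangle$. Since $U$ does not depend on $r$, a union bound gives
$$\max_\sigma\frac{\langle r-\Pi_Ur,\Phi(\sigma)\rangle}{\sqrt N}\le\kappa^{(p-1)/2}M+o_P(1).$$
At $\hat\sigma$ the same quantity is $o_P(1)$, by (9). Proposition 4.1 completes the proof. ∎

## Appendix D: Proof for the Dense Ensemble

We prove Proposition 6.2. Center the rewards, which only shifts the objective.

**Step 1: The transitions are nearly uniform.** Write the transition matrix of action $a$ as $\mathbf 1\mathbf 1^\top/S+E_a$. The rows $e_s$ of $E_a$ are independent and centered. The Dirichlet moments give $\operatorname{Cov}(e_s)\preceq S^{-2}I$ and $\mathbb E\|e_s\|^4\le CS^{-2}$. Hence
$$\mathbb E\|E_a\|_{\rm op}^4\le\sum_{s,s'}\mathbb E\langle e_s,e_{s'}\rangle^2\le C/S,$$
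and $\theta:=\max_a\|E_a\|_{\rm op}=o_P(1)$.

**Step 2: The objective is nearly linear.** Put $B_o=\operatorname{diag}\beta(o|\cdot)$, $r_a=r(\cdot,a)$ and $\bar\rho=(1-\gamma)\rho+\gamma\mathbf 1/S$. Let
$$E^\pi=\sum_{o,a}\pi(a|o)B_oE_a,\qquad r^\pi=\sum_{o,a}\pi(a|o)B_or_a.$$
The discounted state distribution satisfies $\mu^\top=\bar\rho^\top+\gamma\mu^\top E^\pi$. So whp
$$(1-\gamma)\rho^\top V^\pi=\sum_{t\ge0}\gamma^t\bar\rho^\top(E^\pi)^tr^\pi.$$

Term $t$ is a sum of $(NA)^{t+1}$ monomials of degree $t+1$ in $\pi$. Given $\alpha,\beta,\rho$, each coefficient is centered with standard deviation at most $C\|\bar\rho\|\theta^t$. Also $\|\bar\rho\|=O_P(S^{-1/2})$. Thus every first partial derivative of the sum over $t\ge1$ is $o_P(S^{-1/2})$, uniformly over policies.

**Step 3: The linear term has no near ties.** The term $t=0$ has coefficients $\ell_{o,a}=\bar\rho^\top B_or_a$. For $a\ne a'$, the difference $\ell_{o,a}-\ell_{o,a'}$ is conditionally a sum of independent uniform variables, so it has a log-concave density.

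Its conditional variance is at least $cS^{-2}\sum_s\beta(o|s)^2$, which is at least $c/S$ whp. A log-concave density is bounded by the reciprocal of its standard deviation. Hence
$$\mathbb P\big(|\ell_{o,a}-\ell_{o,a'}|\le xS^{-1/2}\big)\le Cx+o(1)\qquad\text{for all }x>0.$$

So whp all these differences dominate the errors from Step 2. For each $o$, one action $a_o$ then has the strictly largest partial derivative throughout the policy polytope. Every policy other than $o\mapsto a_o$ is improved by moving mass to some $a_o$. This deterministic policy is therefore the only local maximizer. ∎
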